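# Robust Variational Bayes with a Budget of Solver Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-max median aggregation protects variational Bayes (VB) against corrupted subsets of the data, but no efficient general algorithm is known to attain its statistical rate. We determine what can be attained when the prior is accessed only through $T$ calls to a VB solver. The $N$ observations form $m$ subsets, of which at most $k\le m/20$ are corrupted. We assume prior mass, curvature and concentration conditions under which VB on clean data has squared error $O(d/N)$, where $d$ is an effective dimension. For $m^8\le T\le e^{cd}$, the optimal worst-case squared error is of order

$$
\frac dN\Big(1+\frac{k}{\log T}\Big)\qquad\text{or}\qquad \frac dN\Big(1+\frac{k^2\log(m/k)}{m\log T}\Big).
$$

The first rate applies if the solver accepts nonnegative subset weights. The second applies if it also accepts negative weights and a Gaussian pseudo-observation. The upper bounds allow nonconvex models with local latent variables. The lower bounds need no hardness conjecture. They hold in Gaussian location models of dimension polynomial in $m$ and $d$, even when VB is a convex program. When $d\ge Cm$, the min-max median retains the clean rate in these models, whereas a budget polynomial in $m$ retains it exactly when $k=O(\log m)$ or $k=O(\sqrt m)$, respectively. We also give an improved algorithm for Gaussian location under any symmetric convex constraint, and a query lower bound for sub-Gaussian mean estimation in general norms.

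## 1 Introduction

Variational Bayes replaces posterior sampling by maximization of the evidence lower bound (ELBO) over a tractable family of distributions (Blei et al., 2017). Under prior mass and regularity conditions it contracts at the rate of the posterior (Zhang and Gao, 2020). Its practical value lies in its solvers, which handle large models with structured priors and local latent variables.

Corrupted data can destroy these guarantees. One remedy is to fit each of $m$ subsets of size $n$ separately and take a metric median of the results (Hsu and Sabato, 2016; Minsker et al., 2017). This requires $m$ solver calls, but it guarantees only the accuracy of a single subset. Median-of-means tournaments and min-max estimators recover the accuracy of the full sample, up to a contamination term that does not grow with the complexity of the model (Lugosi and Mendelson, 2020; Lecué and Lerasle, 2020). Yan et al. (2025) brought the min-max principle to VB. In regular parametric models they reduced the contamination term to $\alpha/\sqrt n$, where $\alpha$ is the corrupted fraction. They propose a general-purpose implementation built from ordinary VB updates, and leave algorithms with provable guarantees as an open problem.

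Efficient algorithms are known when the geometry is favorable. Examples are Euclidean mean estimation (Diakonikolas et al., 2019; Hopkins, 2020), norms that admit approximate quadratic maximization (Steinhardt et al., 2018), and certain type-2 constraint sets (Neykov, 2025). Minimax rates under general constraints are studied by Peng and Neykov (2026). On the negative side, there is evidence that robust sparse estimation needs quadratically more samples in polynomial time. It comes from statistical query bounds (Diakonikolas et al., 2017) and from variants of the planted clique conjecture (Brennan and Bresler, 2020). These results do not tell us what a general method built on a VB solver can achieve.

In this paper, we answer that question up to constant factors. A procedure may inspect all the data and compute without limit, but it accesses the prior only through $T$ solver calls. Suppose that $k\le m/20$ subsets are corrupted, that Conditions 1–3 below hold with effective dimension $d$, and that $m^8\le T\le e^{cd}$. Then the clean squared error $d/N$ is multiplied, in the worst case, by

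$$
\Gamma_{\rm o}=1+\frac{k}{\log T}\qquad\text{or}\qquad \Gamma_{\rm s}=1+\frac{k^2\log(m/k)}{m\log T}. \tag{1}
$$

The two factors correspond to the *ordinary* and *signed* calls defined in Section 2.2.

For example, let $d=m$ and $k=m/20$. In our hard models the min-max median has squared error $O(1/n)$. Every procedure with polynomially many calls has worst-case squared error at least of order $d/(n\log m)$. This improves on the metric median by only a logarithmic factor. Moreover, for fixed $\alpha$ the lower bound $d/(n\log T)$ persists when $m$ is any power of $d$, whereas the sparse gap closes at quadratic sample size.

Our contribution has three parts.

1. We give deterministic algorithms that attain both factors in (1) for general models. They show that negative weights are useful: they improve the error of efficient methods from order $\sqrt\alpha$ to order $\alpha$ in the corrupted fraction, up to a logarithm.
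2. We prove matching lower bounds. They hold for convex VB problems and also for exact posterior samplers. They imply that the general-norm guarantee of Lugosi and Mendelson (2019) cannot be attained with polynomially many norm evaluations.
3. For Gaussian location under a symmetric convex constraint, we show that a uniform complexity bound reduces $\Gamma_{\rm s}$ to its square root, up to a logarithm of the dimension and a contamination term. This is again optimal in a stated range.

Several ingredients have predecessors. Fitting many subsamples goes back to Fischler and Bolles (1981), and Kwon et al. (2021) select among such fits by a min-max median. Our first algorithm refines their scheme to gain the factor $\log T$. Hiding a direction from an oracle is a classical device in convex geometry (Brieden et al., 2001; Bhattiprolu et al., 2021). The additional difficulty here is that the procedure sees data generated from the hidden direction. Lower bounds for optimization oracles in other learning problems appear in Hazan and Koren (2016) and Okoroafor (2026). Our third result rests on Pisier's $K$-convexity inequality.

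### 1.1 Paper Organization and Notations

Section 2 defines the solver model, and Section 3 states the matching bounds. Section 4 treats convex constraints. Section 5 gives the algorithms, and Section 6 concludes. The proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, and $\Pi_K$ for the Euclidean projection onto $K$. The mean of a distribution $F$ is $\mu_F$. For an indexed family, $f_S=\sum_{j\in S}f_j$. The positive constants $c,C$ may change between occurrences. They are absolute, except that in Theorem 1 and its algorithms and proof they depend on $\rho$.

## 2 Robust Variational Bayes by Solver Calls

### 2.1 Preliminaries of Variational Bayes

The data consist of subsets $\mathbb X_1,\dots,\mathbb X_m$ of size $n$, and $N=mn$. An unknown fixed set $\mathcal B$ of at most $k$ subsets is corrupted. Throughout,

$$1\le k\le m/20,\qquad \alpha=k/m .$$

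The observations in the other subsets are i.i.d. The corrupted subsets are arbitrary and may depend on the clean ones. An index set is *clean* if it is disjoint from $\mathcal B$.

Let $\pi$ be a prior on $\mathbb R^p$. Let $\mathcal Q$ consist of the members of a variational family with finite $\mathrm{KL}(F\|\pi)$, and put

$$\mathrm{Pen}(F)=\mathrm{KL}(F\|\pi)-\inf_{G\in\mathcal Q}\mathrm{KL}(G\|\pi).$$

Without local latent variables, let $L_j(F)=\mathbb E_F\log p(\mathbb X_j\mid\theta)$. With local latent variables $\mathbb S_j$, let

$$
L_j(F)=\sup_{q}\ \mathbb E_{F\otimes q}\log\frac{p(\mathbb X_j,\mathbb S_j\mid\theta)}{q(\mathbb S_j)},
$$

where $q$ ranges over the local variational factors. We assume that these functions are finite. VB on the full data maximizes $\sum_jL_j-\mathrm{Pen}$. With $E_j=mL_j-\mathrm{Pen}$, the min-max median is

$$
\widehat F_{\rm mm}\in\operatorname*{argmin}_{F\in\mathcal Q}\ \max_{G\in\mathcal Q}\ \operatorname*{med}_{j}\{E_j(G)-E_j(F)\}. \tag{2}
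$$

Without local latent variables, this is the estimator of Yan et al. (2025). With them, the factor $m$ also multiplies the entropy of $q$. Thus in both cases the average of the $E_j$ is the full ELBO, up to a constant.

### 2.2 Ordinary and Signed Calls

A *call* specifies $w\in\mathbb R^m$, $\lambda\ge0$ and $\theta_0\in\mathbb R^p$. The solver returns a maximizer $F\in\mathcal Q$ of

$$
\sum_{j=1}^m w_jL_j(F)-\lambda\,\mathbb E_F|\theta-\theta_0|^2-\mathrm{Pen}(F), \tag{3}
$$

together with $\mathrm{Pen}(F)$. We assume that finite suprema are attained and that infinite ones are reported. The call is *ordinary* if $w\ge0$ and $\lambda=0$. An unrestricted call is *signed*.

A *$T$-call procedure* sees all the data and knows the likelihood. It may use randomness and unlimited computation. It learns about the prior only through at most $T$ adaptively chosen calls.

**Remark 1.** Metric medians of local fits, weighted bootstraps of the subsets, and iterative reweighting use ordinary calls. In Example 2 below, one signed call performs any projection onto the constraint set or any linear optimization over it. Signed procedures therefore include projected descent–ascent and cutting-plane methods, combined with arbitrary filtering of the data.

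## 3 Theory of Aggregation by Solver Calls

Fix $d\ge1$, $\rho\in(0,1]$, a target $\theta^*$ and a reference distribution $F^*\in\mathcal Q$. For clean $j$, define

$$
e^2(F)=\mathbb E_F|\theta-\theta^*|^2+\frac dN,\qquad
\Lambda(F)=\frac{\mathbb E\{L_j(F^*)-L_j(F)\}}n,
$$

$$
\xi_j(F)=\frac{L_j(F)-L_j(F^*)}n+\Lambda(F).
$$

**Condition 1.** $\mathbb E_{F^*}|\theta-\theta^*|^2\le d/N$ and $\mathrm{Pen}(F^*)\le d$.

**Condition 2.** For all $F\in\mathcal Q$, we have $\rho e^2(F)-d/(\rho N)\le\Lambda(F)\le e^2(F)/\rho$.

**Condition 3.** For each fixed clean set $S$, with probability at least $1-e^{-d}$,

$$|\xi_S(F)|\le\rho^{-1}e(F)\sqrt{|S|d/n}\qquad\text{for all }F\in\mathcal Q .$$

Condition 1 is a prior mass requirement, and Condition 2 describes quadratic curvature. Condition 3 is a localized complexity bound. Together they give squared error $O(d/N)$ for VB on clean data. They require no convexity, and $d$ may be much smaller than $p$.

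**Theorem 1.** *Suppose that Conditions 1–3 hold and $m^8\le T\le e^{d/2}$. With probability at least $1-e^{-d/2}$, both of the following hold.*

*(a) Given $k$, Algorithm 1 uses at most $T$ ordinary calls and returns $\widehat F$ with $\mathbb E_{\widehat F}|\theta-\theta^*|^2\le C\Gamma_{\rm o}d/N$.*

*(b) Given $k,d,\rho$, Algorithm 3 uses at most $T$ signed calls and returns $\widehat F$ with $\mathbb E_{\widehat F}|\theta-\theta^*|^2\le C\Gamma_{\rm s}d/N$.*

The difference between the two rates has a simple source. A corrupted subset can cause harm by assigning an unusually low likelihood to the truth. A call with negative weights searches for exactly such parameter values.

### 3.1 Matching Lower Bounds

Consider the Gaussian location model $X\sim\mathcal N(\theta^*,I_p)$, and let $\bar X_j$ be the mean of subset $j$. Up to a constant, (3) equals

$$
\mathbb E_F\{\langle y,\theta\rangle-\kappa|\theta|^2/2\}-\mathrm{Pen}(F),\quad
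y=n\sum_jw_j\bar X_j+2\lambda\theta_0,\quad \kappa=n\sum_jw_j+2\lambda. \tag{4}
$$

Signed calls realize every pair $(y,\kappa)$. They therefore include fits to arbitrary synthetic data at any temperature.

A *code* is a set $\Theta=\{ru_0,\dots,ru_{M-1}\}$, where $r>0$, $M=\lfloor e^d\rfloor$, and the $u_i$ are unit vectors with $|\langle u_i,u_l\rangle|\le1/2$ for $i\ne l$.

**Example 1.** The prior is uniform on $\Theta$, and the variational family consists of point masses. The solver maximizes $\langle y,\theta\rangle$ over $\Theta$, breaking ties uniformly at random.

**Example 2.** Let $K$ be compact and convex. The prior is uniform on the $N^{-1/2}$-neighborhood of $K$, so it is log-concave. The variational family consists of the uniform distributions on balls of radius $N^{-1/2}$. Such a distribution lies in $\mathcal Q$ exactly when its center lies in $K$, and then its penalty is zero. For $\kappa>0$, the returned center is $\Pi_K(y/\kappa)$. Unless stated otherwise, we take $K=\operatorname{conv}\Theta$. For $\kappa\le0$, the solver then returns a vertex as in Example 1.

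**Example 3.** The prior is uniform on $\Theta$. Instead of a variational fit, each call returns an exact draw from the weighted posterior, which is proportional to $e^{\langle y,\theta\rangle}$ on $\Theta$.

These problems are statistically easy. The next proposition follows the median-of-means arguments of Lecué and Lerasle (2020) and Minsker (2019).

**Proposition 2.** *Let $\Theta$ be a code and $\theta^*\in\Theta$. Examples 1 and 2 satisfy Conditions 1–3 with $\rho=1/12$. With probability at least $1-e^{-d}$, the mean of $\widehat F_{\rm mm}$ has squared error at most $C(d/N+\alpha^2/n)$ in Example 1, and at most $C(d/N+1/n)$ in Example 2.*

**Theorem 3.** *Let $m^8\le T\le e^{cd}$ and $p=\lceil Cm^6d^2\rceil$. Consider any one of Examples 1–3 and any $T$-call procedure with output $\widehat\theta$. There are a code, a parameter $\theta^*$ in it, and a corruption of at most $k$ subsets such that*

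$$
\mathbb P\big(|\widehat\theta-\theta^*|^2\ge c\,\Gamma d/N\big)\ge\tfrac12 .
$$

*Here $\Gamma=\Gamma_{\rm o}$ for ordinary calls and $\Gamma=\Gamma_{\rm s}$ for signed calls.*

Since $\mathbb E_F|\theta-\theta^*|^2\ge|\mu_F-\theta^*|^2$, both parts of Theorem 1 are optimal in this range. Theorems 1 and 3 give the following consequence.

**Corollary 4.** *Fix $\rho\le1/12$ and let $d\ge Cm$. Consider budgets $T\ge m^8$ that guarantee squared error $O(d/N)$, with probability at least $2/3$, under Conditions 1–3. The necessary and sufficient order of $\log T$ is*

$$
\log m+k\quad\text{for ordinary calls},\qquad
\log m+\frac{k^2}{m}\log\frac mk\quad\text{for signed calls}.
$$

*In particular, a budget polynomial in $m$ suffices if and only if $k=O(\log m)$ or $k=O(\sqrt m)$, respectively.*

In this regime, (2) attains $O(d/N)$ in Examples 1 and 2 for every $k\le m/20$. When $k$ is proportional to $m$, matching its accuracy therefore takes $e^{\Omega(m)}$ calls.

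The obstruction also arises without corruption. Take $N$ i.i.d. vectors with mean $\mu$ and covariance $\Sigma$, and any norm. Lugosi and Mendelson (2019) construct an estimator that satisfies, with probability at least $1-\delta$,

$$
\|\widehat\mu-\mu\|\le\frac{C_0}{\sqrt N}\Big(\mathbb E\|Y_N\|+\mathbb E\|G\|+\sigma\sqrt{\log(2/\delta)}\Big). \tag{5}
$$

Here $Y_N=N^{-1/2}\sum_i\pm(X_i-\mu)$ with independent random signs, and $G\sim\mathcal N(0,\Sigma)$. The number $\sigma^2$ is the maximum of $v^\top\Sigma v$ over the dual unit ball.

**Corollary 5.** *For every $C_0$ there is $c_0>0$ such that the following holds for all large $N$, with some $p=O(N^8)$ and $\delta=e^{-\Theta(N)}$. Suppose that an estimator satisfies (5) for all norms on $\mathbb R^p$ and all distributions with finite covariance. If it accesses the norm only through value and subgradient queries, then it makes at least $\delta^{-c_0}$ queries in the worst case.*

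Thus the polynomial-time Euclidean result of Hopkins (2020) has no extension to norms given by an oracle.

## 4 Aggregation under Convex Constraints

Condition 3 controls complexity only around the truth. Suppose now that $K=-K$ is a convex body in Example 2, and that

$$
\mathbb E\langle g,\Pi_{\sqrt NK}(g)\rangle\le d,\qquad g\sim\mathcal N(0,I_p). \tag{6}
$$

The left side is the number of degrees of freedom of the solver at the origin. This bound gives clean risk $O(d/N)$ at *every* point of $K$, as shown in Appendix A.5. The uniformity allows a better algorithm.

**Theorem 6.** *(a) In the Gaussian location model, let $K$ be a symmetric convex body that satisfies (6) and lies in the centered ball of radius $R_K\ge1$. Let $T\ge\max(m^8,700p^2NR_K^2)$. Given $k,d,R_K$, Algorithm 4 uses at most $T$ projections onto $K$ and otherwise runs in time polynomial in $T$. For every $\theta^*\in K$, with probability at least $0.9$,*

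$$
|\widehat\theta-\theta^*|^2\le C\Big\{\sqrt{\Gamma_{\rm s}}\,\frac{d\log(p+1)}N+\frac{\alpha^2\log(1/\alpha)}n\Big\}.
$$

*(b) Let $T\ge m^8$ and $d\ge C\sqrt{\Gamma_{\rm s}}\log T$. For every procedure with $T$ signed calls, there are a symmetric polytope $K$ satisfying (6) in dimension $p\le Cm^6d^2$, a point $\theta^*\in K$, and a corruption of at most $k$ subsets such that*

$$\mathbb P\big(|\widehat\theta-\theta^*|^2\ge c\sqrt{\Gamma_{\rm s}}\,d/N\big)\ge\tfrac12 .$$

In the range of (b), the second term in (a) is dominated by the first. The two bounds therefore match up to $\log(p+1)$ whenever both apply. No type assumption or explicit description of $K$ is needed.

The algorithm first learns the average Jacobian $A$ of the solver. The component $A\bar X_j$ has effective Euclidean dimension at most $d$ and can be aggregated by a spectral method. The component $(I-A)\bar X_j$ has small noise in the norm dual to $K$ and can be aggregated by trimming.

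## 5 Algorithms

### 5.1 Algorithm with Ordinary Calls

Put $h=\lfloor m/(4k)\rfloor$ and $\ell=\min\{4k,\lfloor\frac12\log_2T\rfloor\}$.

**Algorithm 1.**

1. Form $4k$ disjoint *bundles* of $h$ subsets each, and arrange them on a cycle. A *window* consists of $\ell$ consecutive bundles.
2. For every nonempty union $S$ of bundles within one window, call the solver with $w_j=(m/|S|)\mathbf 1\{j\in S\}$ and $\lambda=0$. Denote the result by $F_S$.
3. Solve (2) with $F$ and $G$ restricted to this finite list. Take the median over bundles $I$, using $E_I=(m/h)\sum_{j\in I}L_j-\mathrm{Pen}$.

### 5.2 Algorithm with Signed Calls

Put

$$
s=\min\Big\{k,\Big\lfloor\frac{\log T}{4\log(6/\alpha)}\Big\rfloor\Big\},\qquad \gamma^2=1+\frac{k^2}{ms}.
$$

Partition $\{1,\dots,m\}$ into $q=\lceil k/s\rceil$ nearly equal groups. Let $\mathcal S$ be the family of nonempty sets of size at most $s$ that lie within one group. Each group has size at most $2s/\alpha$, so $|\mathcal S|\le q(6/\alpha)^s$. For $T\ge m^8$, it follows that

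$$
s\ge1,\qquad|\mathcal S|\le T^{3/8},\qquad\log|\mathcal S|\le2s\log(6/\alpha),\qquad\gamma^2\le C\Gamma_{\rm s}. \tag{7}
$$

**Algorithm 2 (trimming).** The input consists of vectors $f_1,\dots,f_m$, a seminorm that may take the value $\infty$, and a level $\tau>0$.

1. Call $S\in\mathcal S$ *heavy* if $\|f_S\|>2\tau\sqrt{|S|}$.
2. Start from $J=\{1,\dots,m\}$. While $J$ contains a heavy set, delete from $J$ a heavy set that is minimal under inclusion.
3. Return $J$.

**Algorithm 3.** The constants $C_1,C_2,C_3$ are chosen large, in this order.

1. Let $F_0$ be the output of Algorithm 1. Set $R=C_1\sqrt{d/(nh\ell)}$ and $\tau=C_2\sqrt{d/n}$.
2. If $R<C_3\gamma\sqrt{d/N}$, return $F_0$.
3. Apply Algorithm 2 to the functions $f_j(F)=\{L_j(F)-L_j(F_0)\}/n$, with
$$
\|f\|=R\sup_{F\in\mathcal Q}\frac{|f(F)|}{\omega(F)},\qquad
\omega(F)=R^2+\mathbb E_F|\theta-\mu_{F_0}|^2+\frac{\mathrm{Pen}(F)}N .
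$$
4. Replace $F_0$ by the maximizer of $\sum_{j\in J}L_j-\mathrm{Pen}$. Halve $R$ and go to Step 2.

Two calls decide whether $S$ is heavy. They use $\lambda=N$, $\theta_0=\mu_{F_0}$ and $w=\pm mR(2\tau\sqrt{|S|})^{-1}\mathbf 1_S$.

### 5.3 Algorithm under Convex Constraints

Put $d_p=d\log(p+1)$. With $C_4$ large, and then $C_5$ large, define

$$
R^2=C_5\Big\{\frac{\gamma d_p}N+\frac{\alpha^2\log(1/\alpha)}n\Big\},\qquad
\tau_0=\frac{C_4}{\sqrt n}\Big\{\frac{d_p}{\sqrt NR}+\sqrt{s\log(1/\alpha)}\Big\},
$$

$$
\|y\|=\sup_{v\in K}\frac{R\langle y,v\rangle}{R^2+|v|^2}.
$$

For $t>0$, one projection decides whether $\|y\|>t$, because it maximizes $\langle y,v\rangle-t|v|^2/R$ over $K$.

**Algorithm 4.**

1. Let $\widehat A$ be the average of $\Pi_{\sqrt NK}(g)g^\top$ over $T_0=\lceil300p^2NR_K^2\rceil$ independent standard Gaussian vectors $g$.
2. Apply the robust mean estimator of Dalalyan and Minasyan (2022) to the vectors $\widehat A\bar X_j$. Denote the result by $\nu_1$.
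3. Put $Y_j=(I-\widehat A)\bar X_j$. Among the averages $Y_S/s$ with $S\in\mathcal S$ and $|S|=s$, find one, $\nu_0$, for which trimming $f_j=Y_j-\nu_0$ at level $2\tau_0$ deletes at most $4k$ indices. If there is none, return $0$.
4. Trim these $f_j$ at level $6\tau_0$, and set $\nu_2=\nu_0+f_J/m$.
5. Return $\widehat\theta=\Pi_K(\nu_1+\nu_2)$.

## 6 Concluding Remarks

We have determined the worst-case trade-off between solver calls and accuracy in robust VB under Conditions 1–3. The advantage of the min-max median over metric medians can cost exponentially many calls, even for a convex variational problem. With a polynomial budget, signed calls tolerate on the order of $\sqrt m$ corrupted subsets at no loss in rate, while ordinary calls tolerate on the order of $\log m$.

The lower bounds concern priors accessed through a solver, in ambient dimension much larger than $d$. They do not rule out faster algorithms for a particular explicit prior. They also do not decide whether the coordinate ascent of Yan et al. (2025) converges in fixed dimension. The sharp dependence on $p$, and the necessity of the logarithm in Theorem 6, remain open.

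## Appendix: Proofs

We use Gaussian concentration, Chevet's inequality, and the standard bounds for Gaussian Gram matrices and VC classes; see Vershynin (2018).

### A.1 Proof of Theorem 1

Define $D(F)=e^2(F)+\mathrm{Pen}(F)/N$ and $U(F)=\Lambda(F)+\mathrm{Pen}(F)/N$. Conditions 1 and 2 give

$$
\rho D-\frac d{\rho N}\le U\le\frac D\rho,\qquad|\Lambda|\le\frac{e^2}\rho,\qquad D(F^*)\le\frac{3d}N. \tag{8}
$$

We work on the event that the inequality in Condition 3 holds for $\mathcal B^c$, for all clean members of $\mathcal S$, and for all clean unions in Algorithm 1. There are at most $1+T^{3/8}+m\sqrt T\le T$ such sets. The event therefore has probability at least $1-e^{-d/2}$.

**Part (a).** The algorithm makes at most $4k2^\ell\le m\sqrt T$ calls. Put $\Delta^2=d/(nh\ell)$. Since $h\ge m/(8k)$ and $h\ell\le m$, we have

$$d/N\le\Delta^2\le C\Gamma_{\rm o}d/N.$$

At least three quarters of the bundles are clean, so some window contains at least $3\ell/4$ clean bundles. Let $S$ be their union. Comparing $F_S$ with $F^*$ in its objective gives

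$$U(F_S)\le\frac dN+\frac{\xi_S(F_S)}{|S|}\le\frac dN+\frac{2\Delta e(F_S)}\rho .$$

By (8), $D(F_S)\le C\Delta^2$.

Call a clean bundle $I$ *exceptional for $F$* if $|\xi_I(F)|>5h\Delta e(F)/\rho$. Suppose that a window contains $x\ge1$ exceptional bundles with the same sign of $\xi_I(F)$. Condition 3 for their union gives $5xh\Delta<\sqrt{xhd/n}$, and hence $x<\ell/25$. Averaging over windows shows that, for every $F$, the exceptional bundles form a fraction at most $2/25$ of all bundles.

For any pair $F,G$, the corrupted or exceptional bundles thus form a fraction at most $1/4+4/25<1/2$. Consequently,

$$
\Big|\frac1N\operatorname*{med}_I\{E_I(G)-E_I(F)\}-U(F)+U(G)\Big|\le\frac{5\Delta}\rho\{e(F)+e(G)\}. \tag{9}
$$

By (8), $-U(G)+5\Delta e(G)/\rho\le C\Delta^2$ for every $G$. The inner maximum in Step 3 is therefore at most $CN\Delta^2$ at $F_S$, and so also at $\widehat F$. Apply (9) with $F=\widehat F$ and $G=F_S$ to obtain

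$$U(\widehat F)\le5\Delta e(\widehat F)/\rho+C\Delta^2.$$

Hence $D(\widehat F)\le C\Delta^2$, which proves (a).

Part (b) uses the following deterministic lemma.

**Lemma A.1.** *Suppose that $\|f_S\|\le\tau\sqrt{|S|}$ for all clean $S\in\mathcal S$. Then Algorithm 2 deletes at most $4k$ indices, and*

$$\|f_J-f_{\mathcal B^c}\|\le11\tau k/\sqrt s .$$

*Proof.* Let $S$ be a deleted set that is not contained in $\mathcal B$. By minimality, $S\cap\mathcal B$ is not heavy. Thus

$$2\tau\sqrt{|S|}<\|f_S\|\le\tau\sqrt{|S|}+2\tau\sqrt{|S\cap\mathcal B|}.$$

So more than a quarter of every deleted set is corrupted. At most $4k$ indices are deleted, and at most $3k$ of them are clean.

Any index set $H$ splits into at most $|H|/s+q\le(|H|+2k)/s$ members of $\mathcal S$. The pieces of $J\cap\mathcal B$ are not heavy, and the pieces of $\mathcal B^c\setminus J$ are clean. Therefore

$$
\|f_J-f_{\mathcal B^c}\|\le\|f_{J\cap\mathcal B}\|+\|f_{\mathcal B^c\setminus J}\|\le\frac{3k}s\,2\tau\sqrt s+\frac{5k}s\,\tau\sqrt s .\qquad\square
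$$

**Part (b).** We prove by induction that $D(F_0)\le R^2$. Part (a) gives this initially. Suppose that it holds at the start of a round. Then $|\mu_{F_0}-\theta^*|\le R$ and $d/N\le R^2$, so

$$
D(F)\le3\omega(F),\qquad\omega(F)\le3R^2+2D(F),\qquad e(F)+e(F_0)\le3\omega(F)/R .
$$

For clean $j$, we have $f_j=\Lambda(F_0)-\Lambda+\xi_j-\xi_j(F_0)$. For clean $S\in\mathcal S$ and for $S=\mathcal B^c$, (8) and Condition 3 give

$$
\|\Lambda(F_0)-\Lambda\|\le4R/\rho,\qquad\|\xi_S-\xi_S(F_0)\|\le(3/\rho)\sqrt{|S|d/n}.
$$

Since $s\le\ell$, we also have $R\sqrt s\le C_1\sqrt{d/n}$. Lemma A.1 therefore applies when $C_2$ is large. It yields

$$
\Big\|\frac{f_J}m-\frac{|\mathcal B^c|}m\{\Lambda(F_0)-\Lambda\}\Big\|\le\frac{11\tau k}{m\sqrt s}+\frac3\rho\sqrt{\frac dN}\le\varepsilon:=C\gamma\sqrt{\frac dN}.
$$

Let $F_1$ be the maximizer in Step 4. Comparing it with $F^*$ gives

$$
\frac{|\mathcal B^c|}m\Lambda(F_1)+\frac{\mathrm{Pen}(F_1)}N\le\frac dN+\frac\varepsilon R\{\omega(F_1)+\omega(F^*)\}.
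$$

Using Condition 2 and $\omega(F^*)\le9R^2$, we get

$$
\frac\rho2D(F_1)\le\frac{2d}{\rho N}+\frac\varepsilon R\{12R^2+2D(F_1)\}.
$$

If $C_3$ is large and $R\ge C_3\gamma\sqrt{d/N}$, this implies $D(F_1)\le R^2/4$. The induction is complete.

At termination, $D(F_0)\le C_3^2\gamma^2d/N\le C\Gamma_{\rm s}d/N$. Taking $C_3\ge C_1$, there are at most $1+\log_2\sqrt m\le m$ rounds. The total number of calls is at most $m\sqrt T+m(2T^{3/8}+1)\le T$. $\square$

### A.2 Proof of Proposition 2

Let $\theta^*=ru_0$, and let $F^*$ have mean $\theta^*$. Then $\mathrm{Pen}\equiv0$ and $\Lambda(F)=|\mu_F-\theta^*|^2/2$. Conditions 1 and 2 follow.

For a convex combination $\theta=r\sum_i\lambda_iu_i$, we have

$$|\theta-\theta^*|\ge\langle\theta^*-\theta,u_0\rangle\ge\frac r2\sum_{i\ge1}\lambda_i.$$

Hence, for every vector $g$,

$$|\langle g,\theta-\theta^*\rangle|\le4|\theta-\theta^*|\max_i|\langle g,u_i\rangle|. \tag{10}$$

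For clean $S$, we have $\xi_S(F)=\sqrt{|S|/n}\,\langle g,\mu_F-\theta^*\rangle$ with $g$ standard Gaussian. The maximum in (10) is at most $3\sqrt d$ with probability at least $1-e^{-d}$. This proves Condition 3.

Put $G_j=\sqrt n(\bar X_j-\theta^*)$. Let $V$ be the set of unit directions from $\theta^*$ to the other means of members of $\mathcal Q$. Suppose that, for every $v\in V$, more than half of all indices satisfy $\langle v,G_j\rangle\le t$, where $t>0$. If $\mu_F=\theta^*+xv/\sqrt n$ with $x\ge0$, then

$$L_j(F)-L_j(F^*)=x\langle v,G_j\rangle-x^2/2.$$

The inner maximum in (2) is thus at most $mt^2/2$ at $F^*$ and at least $m(x^2/2-tx)$ at $F$. So the error of (2) is at most $3t/\sqrt n$.

By (10), $V$ has Gaussian width at most $8\sqrt d$. Chevet's inequality and concentration give

$$\sup_{v\in V}\sum_{j\notin\mathcal B}\langle v,G_j\rangle^2\le C(m+d)$$

with probability at least $1-e^{-d}$. With $t=C(1+\sqrt{d/m})$, at most $m/4$ clean values then exceed $t$. This settles Example 2. It also settles Example 1 when $\sqrt{d/m}>1/5$.

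In the remaining case, take $t=\Phi^{-1}(1/2+\alpha+\sqrt{d/m})\le C(\alpha+\sqrt{d/m})$, where $\Phi$ is the standard normal distribution function. For each $v$, Hoeffding's inequality bounds by $e^{-2d}$ the probability that at least $m/2-k$ clean values exceed $t$. A union bound over $|V|\le e^d$ directions finishes the proof. $\square$

### A.3 A Parameter That the Solver Does Not Reveal

Let $m\ge20$, $1/(20m)\le\beta\le1/400$, $a>0$ and $r=a/\sqrt n$. Put $p=\lceil C_6m^6d^2\rceil$ with $C_6$ large. Generate a random problem as follows.

- Draw $u_0,\dots,u_{M-1}$ independently and uniformly from the unit sphere. Set $\Theta=\{ru_i\}$ and $\theta^*=ru_0$. We call the other points *decoys*.
- Draw independent Bernoulli$(\beta)$ variables $\eta_1,\dots,\eta_m$.
- Draw the observations of subset $j$ from $\mathcal N((1-\eta_j/\beta)\theta^*,I_p)$.

By exchangeability, $\theta^*$ is a uniform draw from the unordered set $\Theta$. The corruption makes the average signal vanish.

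**Lemma A.2.** *Let $T\ge2$ and $\max(m,T)\le e^{cd}$. Consider a $T$-call procedure in one of two cases.*

*(i) The calls are ordinary, the solver is that of Example 1, 2 or 3, and $a^2\log T\le c\beta d$.*

*(ii) The calls are signed, and $a^2\log T\le c\beta^2\log(1/\beta)d$. In this case Example 2 with $K=\operatorname{conv}(\pm\Theta)$ is also allowed.*

*Then, with probability at least $0.9$, the set $\Theta$ is a code and $|\widehat\theta-\theta^*|\ge r/2$. In case (ii), the same event also gives $\langle u_0,\widehat\theta\rangle\le\max_{i\ge1}\langle u_i,\widehat\theta\rangle$.*

*Proof.* By taking $c$ small, we may assume that $d$ is large, $a^2\le d$ and $p\le e^{d/2}$.

*Step 1: the decoys cover every direction.* Put $t_0=\sqrt d/(4\sqrt p)$. Represent a uniform unit vector as a normalized standard Gaussian vector. Require its first coordinate to lie in $[\sqrt d/2,\sqrt d/2+1]$ and the remaining squared norm to be at most $3p$. This shows that, for unit $v$, the cap $\{u:\langle u,v\rangle\ge t_0\}$ has measure at least $e^{-d/7}$.

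By the VC bound for halfspaces, with probability at least $0.99$ all empirical cap frequencies of $u_1,\dots,u_{M-1}$ are accurate to $C\sqrt{p/M}\le Ce^{-d/4}$. On this event,

$$\#\{i\ge1:\langle u_i,v\rangle\ge t_0\}\ge e^{d/2}\qquad\text{for every unit }v. \tag{11}$$

Also, $\Theta$ fails to be a code with probability at most $M^2e^{-p/8}\le0.01$.

*Step 2: deleting the truth.* Run the procedure on the same data, but answer its calls using the decoys alone. To call number $t$ of this simulated run, with parameters $(y,\kappa)$ from (4), attach a *probe* $v_t$. For a projection onto the decoy hull $K'$, the probe is the unit vector along $y/\kappa-\Pi_{K'}(y/\kappa)$. In all other cases it is the unit vector along $y$. If the relevant vector vanishes, set $v_t=0$. Let $v_{T+1}$ be the direction of the simulated output, with the same convention.

Assume (11) and $\langle u_0,v_t\rangle<t_0$. For the symmetric hull, assume $|\langle u_0,v_t\rangle|<t_0$ instead. We compare the true and simulated answers.

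- For vertex maximization with $y\ne0$, some decoy beats every deleted vertex, so the answers agree. For $y=0$, they can be coupled to agree with probability $1-1/M$.
- For sampling, the true posterior gives $\theta^*$ mass at most $e^{-d/2}$. Conditioned on avoiding $\theta^*$, it equals the simulated posterior.
- For projection, put $z=\Pi_{K'}(y/\kappa)$. We have $\langle v_t,\theta\rangle\le\langle v_t,z\rangle$ on $K'$. By (11), the same inequality holds at the deleted vertices. It therefore holds on $K$, and $z=\Pi_K(y/\kappa)$.

If all probes satisfy the assumed inequality, the two runs can thus be coupled to agree, outside an event of probability $Te^{-d/2}\le0.01$. It remains to control the probes.

*Step 3: making the data independent of the corruption pattern.* Let $Z$ be the $m\times p$ matrix with rows $\sqrt n\bar X_j^\top$. Then

$$Z=bu_0^\top+W,\qquad b_j=a(1-\eta_j/\beta),\qquad|b|\le B:=20m^{3/2}\sqrt d,$$

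where $W$ is standard Gaussian. The probes are functions of $Z$, the decoys, the within-subset residuals and auxiliary randomness. The last three are independent of $(Z,b,u_0)$.

Write $u_0=g/|g|$ with $g\sim\mathcal N(0,I_p/p)$. We have $|g|\ge1/2$ with probability at least $0.99$. We now change the law of $(b,g,Z)$ twice.

First, replace $Z$ by $bg^\top+W$. Since $\mathbb E(|g|-1)^2\le2/p$, this costs at most $B/\sqrt p$ in total variation. Given $b$, the columns of $Z$ are now independent $\mathcal N(0,I_m+bb^\top/p)$ vectors, and

$$
g\mid(Z,b)\sim\mathcal N\Big(\frac{Z^\top b}{p+|b|^2},\frac{I_p}{p+|b|^2}\Big). \tag{12}
$$

Second, keep (12) but let $Z$ be standard Gaussian and independent of $b$. The KL divergence from the previous law to this one is

$$\frac p2\,\mathbb E\Big\{\frac{|b|^2}p-\log\Big(1+\frac{|b|^2}p\Big)\Big\}\le\frac{B^4}{4p}.$$

By Pinsker's inequality, the two changes together cost at most $0.01$ when $C_6$ is large. Under the new law, $b$ is independent of $Z$ and of all the probes.

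*Step 4: bounding the probes under the new law.* With probability at least $0.99$, we have $\|ZZ^\top/p-I_m\|_{\rm op}\le C\sqrt{m/p}$. Condition on such a $Z$ and on the probes. Put $x_t=Zv_t/\sqrt p$, so that $|x_t|\le2$. By (12),

$$\sqrt p\,\langle g,v_t\rangle\le\max\{\langle b,x_t\rangle,0\}+|\zeta_t|, \tag{13}$$

where $\zeta_t$ is standard normal. The analogous bound holds for $-v_t$. A union bound shows that all $|\zeta_t|$ are below $\sqrt d/16$ with probability at least $0.99$.

In case (ii), we use the inequality of Kearns and Saul (1998). For all real $\lambda$,

$$
\log\mathbb Ee^{\lambda(\eta_j-\beta)}\le\frac{(1-2\beta)\lambda^2}{4\log\{(1-\beta)/\beta\}}\le\frac{\lambda^2}{2\log(1/\beta)}.
$$

Therefore, for $t\le T+1$,

$$\mathbb P\big(|\langle b,x_t\rangle|\ge\sqrt d/16\big)\le2\exp\{-c'\beta^2\log(1/\beta)d/a^2\}, \tag{14}$$

with an absolute constant $c'>0$.

In case (i), consider a call with $w\ne0$; otherwise its probe is zero. Put $\bar w=w/\sum_jw_j$. The probe points along $Z^\top\bar w-z$ for some $z$ with $|z|\le a$. Since $|\bar w|\ge m^{-1/2}$, the Gram matrix bound gives

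$$\big|x_t-w/|w|\big|\le C(1+a)\sqrt{m/p}\le1/B.$$

For $\lambda\ge0$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives

$$
\log\mathbb Ee^{\lambda b_j}\le\lambda a+\beta(e^{-\lambda a/\beta}-1)\le\frac{\lambda^2a^2}{2\beta}.
$$

Because $w\ge0$, it follows that, for $t\le T$,

$$\mathbb P\big(\langle b,x_t\rangle\ge\sqrt d/16\big)\le\exp(-c'\beta d/a^2). \tag{15}$$

For small $c$, the sum of (14) or (15) over the probes is at most $0.01$. Outside the exceptional events, (13) gives $\langle g,v_t\rangle<t_0/2$ for $t\le T$. In case (ii), this holds with absolute values and also for $t=T+1$. In both cases,

$$\langle g,v_{T+1}\rangle\le(2B+\sqrt d)/\sqrt p\le1/4.$$

Return to the original law and use $|g|\ge1/2$. All exceptional probabilities sum to less than $0.1$. Off these events the two runs agree and $\langle u_0,v_{T+1}\rangle\le1/2$, so $|\widehat\theta-ru_0|\ge r/2$. In case (ii), we also have $\langle u_0,v_{T+1}\rangle<t_0$, and (11) gives the last assertion. $\square$

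### A.4 Proofs of the Lower Bounds

**Proof of Theorem 3.** Put $r^2=c\Gamma d/N$ with $c$ small.

Suppose first that $\Gamma\le2$. Take any code of radius $r$ and no corruption. Its points are at least $r$ apart. The KL divergence between any two sample laws is at most $2Nr^2\le4cd$. Fano's inequality gives error at least $r/2$ with probability at least $1/2$ for some point of the code, even if the prior is known.

Now suppose that $\Gamma>2$, and take $\beta=\alpha/20$. Then $a^2=nr^2\le2c(\Gamma-1)d/m$. This bound equals $2c\alpha d/\log T$ for ordinary calls and $2c\alpha^2\log(1/\alpha)d/\log T$ for signed calls. Hence Lemma A.2 applies. By Markov's inequality, $\sum_j\eta_j\le k$ with probability at least $0.95$. Averaging gives a fixed code, parameter and corruption pattern, with at most $k$ corrupted subsets, for which the error is at least $r/2$ with probability at least $0.85$. $\square$

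**Proof of Corollary 5.** Take $n=1$, $m=d=N$ and $\beta=1/400$. Let $a\ge1$ be a large constant depending on $C_0$. Define $\|y\|=\max_i|\langle u_i,y\rangle|$, which is almost surely a norm. A value and a subgradient are obtained by vertex maximization over $\pm\Theta$. Thus Lemma A.2(ii) applies with $T=\lfloor e^{c_1N}\rfloor$, where $c_1>0$ depends on $a$.

On the event of that lemma, $\|\widehat\mu-au_0\|>a/10$. Otherwise we would have $\langle u_0,\widehat\mu\rangle\ge0.9a$ and $\langle u_i,\widehat\mu\rangle\le0.6a$ for all $i\ge1$, contradicting its last assertion.

Keep $X_j=a(1-\eta_j/\beta)u_0+W_j$, but lower the success probability of $\eta_j$ to $\beta^2/a^2$. Given the code, the observations are i.i.d. Their covariance is at most $2I_p$, and their mean is within distance $1$ of $au_0$. Both $Y_N$ and $G$ are distributed as a standard Gaussian vector plus a multiple of $u_0$ whose coefficient has second moment at most $1$. Their expected norms are therefore at most $2\sqrt N+1$, and $\sigma\le\sqrt2$.

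The probability of each pattern $(\eta_j)$ is at least $(\beta/a^2)^N$ times its previous value. So, for some code, the error exceeds $a/10-1$ with probability greater than $\delta:=\frac12(\beta/a^2)^N$. The right side of (5) is at most $CC_0\sqrt{\log(a^2/\beta)}$, which is less than $a/10-1$ for large $a$. This contradicts (5). More than $T$ queries are therefore needed, and $T\ge\delta^{-c_0}$ for a suitable $c_0>0$. $\square$

**Proof of Theorem 6(b).** Put $d_0=d/\sqrt{\Gamma_{\rm s}}$, so that $T\le e^{cd_0}$. Repeat the signed case of the proof of Theorem 3 with $d_0$ in place of $d$ and with $K=\operatorname{conv}(\pm\Theta)$. The random code spans $\mathbb R^p$ almost surely, so $K$ may be taken to be a body. The radius satisfies

$$r^2=c\Gamma_{\rm s}d_0/N=c\sqrt{\Gamma_{\rm s}}\,d/N.$$

The left side of (6) is at most

$$\sqrt N\,r\,\mathbb E\max_i|\langle g,u_i\rangle|\le2r\sqrt{Nd_0}=2\sqrt c\,d\le d.\qquad\square$$

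### A.5 Proof of Theorem 6(a)

We use two published results.

*Pisier (1989, Chapter 2).* Let $g$ be standard Gaussian in $\mathbb R^p$, and let $H$ be a norm on $\mathbb R^p$. For square-integrable $f:\mathbb R^p\to\mathbb R^p$, put $M_f=\mathbb E[f(g)g^\top]$. Then

$$\{\mathbb EH(M_fg)^2\}^{1/2}\le C\log(p+1)\{\mathbb EH(f(g))^2\}^{1/2}.$$

*Dalalyan and Minasyan (2022).* Consider $m$ i.i.d. Gaussian vectors with known covariance $\Sigma$, of which a fraction at most $\alpha\le1/20$ is replaced arbitrarily. A polynomial-time estimator of their mean has root mean squared error at most

$$C\big\{\sqrt{\operatorname{tr}\Sigma/m}+\|\Sigma\|_{\rm op}^{1/2}\,\alpha\sqrt{\log(1/\alpha)}\big\}.$$

**Lemma A.3.** *Assume (6). Let $z(g)=\Pi_{\sqrt NK}(g)$, $A=\mathbb E[z(g)g^\top]$ and $H(y)=\sup_{v\in\sqrt NK}\langle y,v\rangle$. Then*

$$\|A\|_{\rm op}\le1,\qquad\|A\|_{\rm F}^2\le d,\qquad\mathbb EH((I-A)g)\le Cd_p .$$

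*Proof.* The optimality condition for a projection gives $H(g-z)=\langle g-z,z\rangle$. Thus $\langle g,z\rangle=H(g-z)+|z|^2$, and so $\mathbb E|z|^2\le d$. Bessel's inequality gives the Frobenius bound. Gaussian integration by parts gives $A=\mathbb E\nabla z$. Since $z$ is 1-Lipschitz, the operator bound follows.

Define

$$\psi(g)=\sup_{v\in\sqrt NK}\{2\langle g,v\rangle-|v|^2\}=2H(g-z)+|z|^2 .$$

Then $\mathbb E\psi\le2d$ and $\nabla\psi=2z$. The Gaussian Poincaré inequality gives $\operatorname{Var}\psi\le4d$. Therefore $\mathbb EH(g-z)^2\le\mathbb E\psi^2/4\le2d^2$. Apply Pisier's inequality to $f(g)=g-z(g)$, for which $M_f=I-A$. $\square$

The function $\psi$ also gives the clean risk stated in Section 4. Put $v=\frac{\sqrt N}2\{\Pi_K(\theta^*+g/\sqrt N)-\theta^*\}$, which lies in $\sqrt NK$. The projection inequality gives $2|v|^2\le\langle g,v\rangle$. Hence $3|v|^2\le\psi(g)$, and the risk is at most $8d/(3N)$.

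We now analyze Algorithm 4.

*Steps 1 and 2.* We have $\mathbb E\|\widehat A-A\|_{\rm F}^2\le\mathbb E|g|^4/T_0\le3p^2/T_0$. Hence $\|\widehat A-A\|_{\rm F}\le1/(\sqrt NR_K)$ with probability at least $0.99$. Condition on such an $\widehat A$. Since $H(y)\le\sqrt NR_K|y|$, the bounds of Lemma A.3 hold for $\widehat A$ up to constants.

The clean vectors $\widehat A\bar X_j$ are Gaussian with covariance $\widehat A\widehat A^\top/n$. By the result of Dalalyan and Minasyan, with probability at least $0.99$,

$$|\nu_1-\widehat A\theta^*|\le C\big\{\sqrt{d/N}+\alpha\sqrt{\log(1/\alpha)/n}\big\}\le R/10. \tag{16}$$

*Step 3.* Put $\nu=(I-\widehat A)\theta^*$. The norm of Section 5.3 satisfies $\|y\|\le\min\{H(y)/(\sqrt NR),\,|y|/2\}$. So $g\mapsto\|(I-\widehat A)g\|$ is $C$-Lipschitz and has mean at most $Cd_p/(\sqrt NR)$. By Gaussian concentration and (7), with probability at least $0.98$,

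$$
\big\|Y_S-|S|\nu\big\|\le\tau_0\sqrt{|S|}\quad\text{for all clean }S\in\mathcal S, \tag{17}
$$

$$
\frac1m\big\|Y_{\mathcal B^c}-|\mathcal B^c|\nu\big\|\le C\Big(\frac{d_p}{NR}+\frac1{\sqrt N}\Big). \tag{18}
$$

Any set of at least $m-5k$ indices contains a member of $\mathcal S$ of size $s$, because $(m-5k)/q\ge s$. In particular, there is a clean member of size $s$. By (17), its average is within $\tau_0/\sqrt s$ of $\nu$. For this center, Lemma A.1 applies at level $2\tau_0$. Hence Step 3 finds a center $\nu_0$.

Whichever center is selected, at least $m-5k$ clean indices survive its trimming. So some clean $S\in\mathcal S$ of size $s$ is not heavy, that is, $\|Y_S-s\nu_0\|\le4\tau_0\sqrt s$. Together with (17), this gives $\|\nu_0-\nu\|\le5\tau_0/\sqrt s$.

*Step 4.* Lemma A.1 now applies at level $6\tau_0$. Write

$$
\nu_2-\nu=\frac{|\mathcal B|}m(\nu_0-\nu)+\frac{Y_{\mathcal B^c}-|\mathcal B^c|\nu}m+\frac{f_J-f_{\mathcal B^c}}m .
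$$

The first and third terms together have norm at most $71\alpha\tau_0/\sqrt s$. With (18) and large $C_5$, we obtain

$$
\|\nu_2-\nu\|\le C\Big\{\frac{\gamma d_p}{NR}+\frac1{\sqrt N}+\alpha\sqrt{\frac{\log(1/\alpha)}n}\Big\}\le R/10. \tag{19}
$$

*Step 5.* Put $x=\widehat\theta-\theta^*$. The projection inequality gives $|x|^2\le\langle\nu_1+\nu_2-\theta^*,x\rangle$. Suppose that $|x|\ge2R$. Since $x/2\in K$, the vector $v=Rx/|x|$ lies in $K$. By (16) and (19),

$$
2R^2\le R|x|\le\langle\nu_1-\widehat A\theta^*,v\rangle+\langle\nu_2-\nu,v\rangle\le\frac{R^2}{10}+\frac{2R^2}{10},
$$

which is impossible. Thus $|x|<2R$, and (7) gives the stated rate. The failure probabilities sum to less than $0.1$. The number of projections is at most $T_0+|\mathcal S|^2+|\mathcal S|+1\le T$. $\square$
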